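# Count, then take square roots: An elementary sample-complexity proof for latent clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that predicts its own latent representations can need far less data than one that predicts raw tokens. Korchinski, Favero and Wyart quantified this on the Random Hierarchy Model, a grammar of depth $L$ with $v$ symbols per level and $m$ rules per symbol. Under balance, separation and stability assumptions, they proved that Iterative Latent Clustering finds every latent below the root from $O\big(\tfrac{vm^3}{1-f}\log\tfrac{Lvm}{\delta}\big)$ samples, where $f$ is the fraction of grammatical tuples and $\delta$ the failure probability. Their proof bounds how often each tuple occurs, conditions on that number, and then controls a random vector by a second-moment estimate and McDiarmid's inequality. Is anything beyond the counting step needed? We show that it is not. The square root of every count lies close to the square root of its mean, and the identity $a^2-b^2=(a-b)(a+b)$ turns this into the required Euclidean bound. We obtain the full theorem, for the same algorithm and with an explicit constant, from Markov's inequality and one union bound.

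## 1 Introduction

Language and images are built from parts that are themselves built from parts. How many examples does it take to uncover such a hierarchy? The Random Hierarchy Model (RHM) [2] makes the question precise, and the answer depends on what the learner is asked to predict. Deep networks were found to need about $m^L$ samples when predicting a class label [2], and about $m^{L+1}$ when predicting tokens [3].

Korchinski, Favero and Wyart [1] showed that the exponential cost in depth disappears if the learner predicts the latents it has already decoded. Their main theorem says that Iterative Latent Clustering (ILC) succeeds with $\widetilde O(vm^3)$ samples. The statistical task behind it is to estimate many conditional distributions on $v$ symbols in Euclidean norm. Two things complicate this task: each distribution is observed a random number of times, and the error bound must not lose a power of $v$. The proof in [1] handles them with separate tools.

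We handle both with a single bound on counts. The proof rests on two observations:

1. **One scalar estimate contains all the probability.** ILC uses only co-occurrence counts and their totals. On the square-root scale, all of them obey the same tail bound, whatever their means. That bound has a proof of a few lines.
2. **The passage to vectors is algebra.** If the square roots of two probability vectors agree entrywise to within $\eta$, then the vectors are within Euclidean distance $2\eta$, in any dimension.

*The recovery theorem therefore needs no vector concentration inequality, no martingale and no conditioning on counts.*

**Related work.** Learning tree-structured data by repeated clustering goes back at least to Mossel [4] and Malach and Shalev-Shwartz [5]. The RHM, and the idea of identifying synonyms through their correlations, are due to Cagnetta et al. [2]. Ren et al. [6] proved a supervised guarantee for layerwise gradient descent. The algorithm and theorem studied here belong to [1], which contains the only earlier proof we know, and we keep its induction over levels. Our ingredients are classical. The square-root tail bound is due to Okamoto [7], and we reprove it by Chernoff's method [8]. The factorization is the one used in Le Cam's comparison of total variation and Hellinger distance [9, Section 2.4]. Our contribution is to see that these two facts replace the whole concentration argument of [1].

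## 2 Preliminaries

**The Random Hierarchy Model (RHM).** Take a complete $s$-ary tree with leaves at level $0$ and root at level $L$, where $s,L\ge2$. A node at level $\ell$ carries a symbol from an alphabet $\mathcal V_\ell$ of size $v$. Each symbol $a\in\mathcal V_{\ell+1}$ has a list $\mathcal R_{\ell,a}\subset\mathcal V_\ell^s$ of $m$ distinct tuples, its *rules*, and different symbols have disjoint lists. The $vm$ listed tuples form the set $\mathcal S_\ell$ of *grammatical* tuples. Tuples in the same list $\mathcal R_{\ell,a}$ are *synonyms*, and $a$ is their *parent*. We set $f=m/v^{s-1}$ and assume $f<1$. The lists are originally drawn at random, but as in [1] we hold them fixed, so that probabilities refer to the data alone.

To produce a sample, draw a uniform root symbol and a uniform *rule index* in $\{1,\dots,m\}$ at each internal node, all independently. Going down the tree, a node with symbol $a$ and index $j$ writes the $j$-th rule of $a$ onto its children. We write $h^{(\ell)}$ for the string at level $\ell$. The learner receives $h^{(0)}$ from each of $P$ independent samples.

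**Context vectors.** For each $\ell=0,\dots,L-2$, fix a node at level $\ell+1$. Let $X_\ell$ be its symbol and $T_\ell$ the tuple on its children. Let $Z_\ell$, the *cousin*, be the symbol at a fixed child of one of its siblings. The *parent context vector* of $a\in\mathcal V_{\ell+1}$ is the probability vector

$$
\Phi_\ell(a)=\big(\mathbb P[Z_\ell=z\mid X_\ell=a]\big)_{z\in\mathcal V_\ell}.
$$

## 3 Recovering the RHM hierarchy from counts

**Iterative Latent Clustering (ILC).** The algorithm of [1] is given $L,s,v$ and a clustering module $\mathsf{Cluster}_v$. It starts from $\widehat h^{(0)}=h^{(0)}$ and does the following for $\ell=0,\dots,L-2$.

1. Cut the decoded strings $\widehat h^{(\ell)}$ into sibling tuples, and list the tuples that appear.
2. For each listed tuple $\nu$, take the samples showing $\nu$ at the position of $T_\ell$. Compute the empirical distribution $\widehat\phi_\ell(\nu)$ of their decoded symbols at the position of $Z_\ell$.
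3. Split the vectors $\widehat\phi_\ell(\nu)$ into $v$ groups with $\mathsf{Cluster}_v$.
4. Replace each tuple by the label of its group to obtain $\widehat h^{(\ell+1)}$.

A run in which some step is undefined counts as a failure.

**Theoretical sample complexity.** The guarantee asks that no grammatical tuple be much rarer than $1/(vm)$, that parent context vectors be at distance $\gtrsim\sqrt{1-f}/m$ from one another, and that the clustering module tolerate small errors.

**Theorem 1** (Recovery below the root [1]; informal). *Under these conditions, $P\gtrsim\frac{vm^3}{1-f}\log\frac{Lvm}{\delta}$ samples suffice for ILC to find $h^{(1)},\dots,h^{(L-1)}$ and the corresponding synonym classes, up to the names of the symbols, with probability at least $1-\delta$.*

Appendix B contains the formal statement and the complete proof.

**Why square roots.** Suppose a tuple is seen $N$ times. Bounding the error in each entry of its empirical context vector by about $N^{-1/2}$ gives a Euclidean error of $\sqrt{v/N}$, which costs an extra factor $v$ in $P$. An entrywise bound on square roots has no such loss. For probability vectors $w$ and $\Phi$ with $|\sqrt{w_z}-\sqrt{\Phi_z}|\le\eta$ for all $z$,

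$$
\|w-\Phi\|_2^2=\sum_z\big(\sqrt{w_z}-\sqrt{\Phi_z}\big)^2\big(\sqrt{w_z}+\sqrt{\Phi_z}\big)^2\le\eta^2\sum_z2(w_z+\Phi_z)=4\eta^2. \tag{1}
$$

The dimension drops out because each vector sums to one. Moreover, the square root of a binomial count fluctuates by $O(1)$ whatever its mean. The random denominator $N$ can therefore be treated as just one more count.

**Comparison with the original proof.** Both proofs use the fact that synonyms share a context vector, and both end with an induction over levels. They differ in the work between these two steps.

| Task | Proof in [1] | This proof |
|---|---|---|
| Control the counts | Chernoff bound (quoted) and a union bound | Lemma 1 (proved) and a union bound |
| Handle the random sample size | Conditioning on the count | Triangle inequality |
| Bound the expected Euclidean error | Second-moment calculation | Not needed |
| Bound the actual Euclidean error | McDiarmid's inequality (quoted) and a second union bound | Inequality (1) |

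## 4 Conclusion

The recovery guarantee for ILC follows from one event, on which every count has its square root within $r=\sqrt{2\log(Lvm/\delta)}$ of the square root of its mean. Everything after that is deterministic. A tuple seen $N$ times has error $O(r/\sqrt N)$, so resolving a gap of order $1/m$ takes about $m^2r^2$ occurrences. Each occurrence costs about $vm$ samples, which gives $vm^3$ up to the logarithm.

**Limitations.** Balance and separation are hypotheses here, as they are in the theorem of [1], and we do not prove that random grammars satisfy them. For a single context vector, our union bound over entries introduces a $\log v$ that the argument of [1] avoids. The theorem's logarithm already contains $v$, so only the constant is affected, and we have not optimized that constant. We do not address the neural-network and data2vec results of [1].

## A Further related work

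**Learning distributions in Euclidean norm.** Bounding the expected error and then applying McDiarmid's inequality, as in [1], is a standard route to dimension-free bounds; see Waggoner [10]. One could instead quote a Hoeffding inequality for Hilbert spaces [11], but that moves the difficulty into a theorem on vector martingales.

**Entrywise methods.** Taking square roots to stabilize the variance of counts goes back to Bartlett [12]. Garivier [13] derives confidence regions for multinomial laws from scalar bounds, working in relative entropy.

## B Proof of the recovery guarantee

### B.1 Formal assumptions

**Assumption 1** (Balance and separation). There are constants $c_{\rm bal},c_{\rm sep}>0$ such that, for all $\ell\le L-2$, all $\nu\in\mathcal S_\ell$ and all distinct $a,b\in\mathcal V_{\ell+1}$,

$$
\mathbb P[T_\ell=\nu]\ge\frac{c_{\rm bal}}{vm},\qquad \|\Phi_\ell(a)-\Phi_\ell(b)\|_2\ge\Delta:=c_{\rm sep}\frac{\sqrt{1-f}}{m}.
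$$

**Assumption 2** (Stable clustering). Suppose $\mathsf{Cluster}_v$ receives one vector for each $\nu\in\mathcal S_\ell$, lying within Euclidean distance $\Delta/8$ of the context vector of the parent of $\nu$. Then it outputs the classes $\mathcal R_{\ell,a}$, in some order.

These are the hypotheses of [1], without its unused upper bound on $\mathbb P[T_\ell=\nu]$. As in the proof there, Assumption 2 applies under any renaming of $\mathcal V_\ell$, since the algorithm knows latent symbols only up to their names. A renaming relabels the tuples and permutes coordinates, so it changes no distance.

### B.2 Theorem and proof

**Theorem 2** (Recovery below the root). *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose that*

$$
P\ge C\left[vm+\frac{vm^3}{1-f}\right]\log\frac{Lvm}{\delta},\qquad C=\frac{4}{c_{\rm bal}}\max\Big\{1,\frac{32^2}{c_{\rm sep}^2}\Big\}. \tag{2}
$$

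*Then, with probability at least $1-\delta$, ILC outputs $h^{(1)},\dots,h^{(L-1)}$ for every sample, together with all the classes $\mathcal R_{\ell,a}$ for $\ell\le L-2$, up to one permutation of the symbols at each level.*

**Square roots of counts.** The following form of Okamoto's bound [7] is the only tail estimate we use.

**Lemma 1.** *If $n$ is binomial with mean $\mu$, and $r>0$, then $\mathbb P\big[\,|\sqrt n-\sqrt\mu|>r\,\big]\le2e^{-r^2}$.*

*Proof.* Let $n\sim\mathrm{Bin}(P,q)$. We may assume $\mu=Pq>0$. For $t>0$ put $u=\sqrt{t/\mu}$. Applying $y\le e^{y-1}$ to both bases below gives

$$
\mathbb E\,u^{\,n-t}=\big(1+q(u-1)\big)^P\,(1/u)^t\le e^{\mu(u-1)+t(1/u-1)}=e^{-(\sqrt t-\sqrt\mu)^2}.
$$

We have $u^{n-t}\ge1$ both when $n>t>\mu$ and when $n<t<\mu$. Markov's inequality with $\sqrt t=\sqrt\mu\pm r$ therefore bounds each tail by $e^{-r^2}$. If $\sqrt\mu\le r$, the lower tail is empty. $\square$

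**Proof of the theorem.**

*Counts.* For $\ell\le L-2$ and a tuple $\nu\in\mathcal S_\ell$ with parent $a$, let $n_z$ be the number of samples whose true variables satisfy $T_\ell=\nu$ and $Z_\ell=z$. Let $N=\sum_z n_z$, and write $\mu=\mathbb EN$ and $\Phi=\Phi_\ell(a)$. All these counts are binomial. The event $T_\ell=\nu$ says that $X_\ell=a$ and that the rule index at that node selects $\nu$. This index affects only the node's descendants, so it is independent of $(X_\ell,Z_\ell)$. Hence $\mathbb P[Z_\ell=z\mid T_\ell=\nu]=\Phi_z$, that is, $\mathbb En_z=\mu\Phi_z$.

Set $r=\sqrt{2\log(Lvm/\delta)}$. There are $(L-1)vm(v+1)$ counts in total. This is at most $(Lvm)^2/2$, because $L-1\le L^2/4$ and $v+1\le2v$. By Lemma 1 and a union bound, outside an event of probability at most $(Lvm)^2e^{-r^2}=\delta^2\le\delta$,

$$
|\sqrt N-\sqrt\mu|\le r\quad\text{and}\quad|\sqrt{n_z}-\sqrt{\mu\Phi_z}|\le r\qquad\text{for all }\ell,\nu,z. \tag{3}
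$$

We assume (3) from now on.

*Context vectors.* Balance and (2) give

$$
\mu\ge\frac{c_{\rm bal}P}{vm}\ge2r^2\Big(1+\frac{32^2}{\Delta^2}\Big)\ge\Big(r+\frac{32r}{\Delta}\Big)^2,
$$

so $\sqrt N\ge32r/\Delta>0$. The probability vector $w=(n_z/N)_z$ is thus well defined, and by (3),

$$
|\sqrt{w_z}-\sqrt{\Phi_z}|\le\frac{|\sqrt{n_z}-\sqrt{\mu\Phi_z}|+\sqrt{\Phi_z}\,|\sqrt\mu-\sqrt N|}{\sqrt N}\le\frac{2r}{\sqrt N}\le\frac{\Delta}{16}.
$$

Inequality (1) now yields $\|w-\Phi\|_2\le\Delta/8$, for every $\ell$ and $\nu$.

*Induction over levels.* Suppose that $\widehat h^{(\ell)}=h^{(\ell)}$ in all samples up to one renaming of symbols, as is true for $\ell=0$. Every $N$ is positive, so under that renaming ILC lists exactly $\mathcal S_\ell$, and its vectors $\widehat\phi_\ell(\nu)$ are exactly the vectors $w$. By Assumption 2, the groups it forms are the classes $\mathcal R_{\ell,a}$. Replacing each tuple by its group label thus replaces it by its parent, up to one permutation of $\mathcal V_{\ell+1}$. This is the induction hypothesis at level $\ell+1$, and running through $\ell=0,\dots,L-2$ proves the theorem. $\square$
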